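# One Attention Layer with Bounded Linear Readout Needs Exponentially Many Pilots for In-context Estimation in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

A single softmax attention layer is known to compute the posterior of a transmitted constant-modulus symbol when the number $N$ of pilots tends to infinity and the number $d$ of antennas is fixed. We determine how large $N$ must be when $d$ grows, the total signal-to-noise ratio stays bounded, and the posterior is read linearly from the attention output.

Under i.i.d. Rayleigh fading, a layer with any number of heads and bounded total value norm has a sharp threshold at $\log N=(\pi/(Dr))^2d$. Here $D$ is the diameter of the constellation, and $r$ is the distance from the real plane to the complex zeros of its partition function. The threshold is $e^{d}$ for BPSK and $e^{d/2}$ for QPSK. Polynomially large value norms still require $\exp(d^{1-o(1)})$ pilots.

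For the single-head transformer of Kunde et al. with at least three symbols, we give a necessary and sufficient condition for every channel prior with light-tailed energy. On their line-of-sight channel the threshold is $e^{d/2}$, although $N/\log d\to\infty$ suffices for a classical receiver. The lower bounds do not cover deeper networks or nonlinear readouts.

## 1 INTRODUCTION

Transformers can solve a new task from examples placed in their prompt, an ability called in-context learning (Brown et al., 2020; Garg et al., 2022). Kunde et al. (2025) observed that a wireless receiver faces such a task. Pilots are the examples, a new received vector is the query, and the answer is the posterior of the transmitted symbol. They named this problem *in-context estimation* (ICE).

For constant-modulus symbols in Gaussian noise, they proved that a single-layer softmax attention transformer (SAT) outputs the exact posterior as the prompt length tends to infinity. They also observed numerically that the convergence is slow. Since pilots are scarce and antenna arrays are large, we ask:

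> *With $d$ antennas, how many pilots does one attention layer need to output the posterior, if its weights are chosen as well as possible for that number of pilots?*

Known convergence rates for attention (Boursier and Boyer, 2025; Bohbot et al., 2025; Yang, 2026) compare a given head with its own limit. They do not exclude better weights, or many heads whose errors cancel. Our lower bounds allow both. Appendix A discusses earlier work further.

We let $d\to\infty$ with a fixed constant-modulus constellation and bounded total signal-to-noise ratio (SNR). The output is linear in the attention averages, as it is for the SAT. Our contributions are as follows.

- **One head.** Suppose there are at least three symbols and the channel energy is light-tailed. Some SAT recovers the posterior if and only if the $\log N$ strongest eigenmodes of the channel prior carry all but $o(1)$ of the energy (Theorem 3).
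- **Any number of heads.** Under Rayleigh fading and with bounded total value norm, we find the exact exponential threshold for every such constellation (Theorem 8). The lower bound allows queries that are arbitrary functions of the received vector.
- **Large weights.** Under Rayleigh fading with $N=e^{o(d)}$, total value norm $B$ suffices if and only if $N/d\to\infty$ and $B$ is superpolynomial in $d/\log N$ (Theorem 9).

For QPSK and the two time-invariant channels of Kunde et al., the results are:

| Estimator | Rayleigh | Line of sight |
|---|---|---|
| Estimate the channel, then detect | $N/d\to\infty$ suffices | $N/\log d\to\infty$ suffices |
| Best SAT | threshold $\log N=d$ | threshold $\log N=d/2$ |
| Any number of heads, bounded value norm | threshold $\log N=d/2$ | not treated |

## 2 PROBLEM FORMULATION: FINITE PROMPTS AND LARGE ARRAYS

**Notation.** We identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $u^Tv=\operatorname{Re}(u^*v)$. We write $|\cdot|$ for the Euclidean norm, $[S]=\{0,\dots,S-1\}$, and $\mathbf e_j$ for the standard basis vectors. In all limits, $d\to\infty$ and $N=N(d)\to\infty$. Positive constants $c,C$ do not depend on $d$ or $N$. We put
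$$b=\sqrt{2\log N},\qquad \tau=\sqrt{(\log N)/d}.$$

Fix $S\ge2$ distinct points $x_j$ on the unit circle and a prior $\rho$ on $[S]$ with full support. After whitening the noise, the model of Kunde et al. is
$$y_n=\mu_{s_n}+z_n,\qquad \mu_j=x_jh=Hx_j,\qquad H=[h,\ ih]\in\mathbb R^{2d\times2}.$$
The channel $h\in\mathbb C^d$, the labels $s_n\sim\rho$ and the noises $z_n\sim\mathcal N(0,I_{2d})$ are independent. The prompt consists of $N$ pairs $(y_n,s_n)$. One further pair $(y,s)$ supplies the query $y$.

Let $\operatorname{sm}(\theta)_j=\rho_je^{\theta_j}/\sum_k\rho_ke^{\theta_k}$. The posterior of $s$ given $(y,h)$ is
$$p(\omega)=\operatorname{sm}\big((\omega^Tx_j)_j\big),\qquad \omega=H^Ty\in\mathbb R^2 .$$

**Definition 1 (Consistency).** A sequence of estimators $F\in\mathbb R^S$, computed from the prompt and the query, is *consistent* if $\mathbb E|F-p(\omega)|\to0$.

**Assumption 2 (Light-tailed energy).** For every $c>0$, $\limsup_d\mathbb E e^{c|h|^2}<\infty$.

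We assume this throughout. It keeps the total SNR bounded, so the posterior does not degenerate. For fixed $\gamma>0$, it holds for both of the following channels.

- *Rayleigh:* $h\sim\mathcal N(0,\frac{\gamma}{2d}I_{2d})$.
- *Line of sight:* $h_k=\sqrt{\gamma/d}\,e^{-i\pi k\cos(\vartheta)/2}$ for $k\in[d]$, with $\vartheta$ uniform on $(0,\pi]$.

**A change of measure.** Let $\mathbb P_0$ be the law under which $y\sim\mathcal N(0,I_{2d})$ is independent of everything else. Then $d\mathbb P/d\mathbb P_0=\exp(y^T\mu_s-|h|^2/2)$. Its second moment under $\mathbb P_0$, and that of its reciprocal under $\mathbb P$, both equal $\mathbb Ee^{|h|^2}$. Hence convergence in probability is the same under $\mathbb P$ and $\mathbb P_0$.

## 3 ICE WITH A SINGLE ATTENTION HEAD

The SAT with parameter $W\in\mathbb R^{2d\times2d}$ outputs
$$p^N_j=\frac{\sum_{n:s_n=j}\exp(y^TWy_n)}{\sum_n\exp(y^TWy_n)}.$$
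If a symbol is missing from the prompt, the SAT gives it probability zero. We therefore condition the cross-entropy on the event $A$ that every symbol occurs in the prompt, which has probability tending to one. Put
$$\mathcal L_N(W)=\mathbb E[-\log p^N_s\mid A],\qquad \mathcal L^*=\mathbb E[-\log p_s(\omega)].$$

With $v=W^Ty$, on $A$ we have
$$p^N=\operatorname{sm}\big((v^T\mu_j+\log U_j)_j\big),\qquad U_j=\frac1{N\rho_j}\sum_{n:s_n=j}e^{v^Tz_n-|v|^2/2}.\tag{1}$$
The first lemma says that the factors $U_j$ are harmless for small weights. All lemmas are proved in Appendix B.

**Lemma 1.** Fix $\eta\in(0,1/2)$. Uniformly over $\|W\|_{\rm op}\le1$ and $\|W\|_F\le(1-2\eta)b$,
$$\mathbb E\big[1_A\max_j|\log U_j|\big]\to0.$$

The second says that, on average, a query longer than $b$ acts like a query of length $b$.

**Lemma 2.** Let $g_n\sim\mathcal N(0,1)$ and $s_n\sim\rho$, for $n\in[N]$, be independent. Let $a_n\propto\exp(\beta g_n+\theta_{s_n})$ sum to one, and put $P_j=\sum_{n:s_n=j}a_n$. Uniformly over $\beta\ge0$ and $\theta\in\mathbb R^S$,
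$$\mathbb EP=\operatorname{sm}(\lambda\theta)+o(1),\qquad \lambda=\min(1,b/\beta).$$

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of the complex matrix $R=\mathbb Ehh^*$. Define the tail energy $\mathcal T=\sum_{k>\log N}\gamma_k$.

**Theorem 3 (Pilots needed by the SAT).** Let $S\ge3$. The following are equivalent.

(a) Some sequence of SATs is consistent.

(b) $\inf_W\mathcal L_N(W)-\mathcal L^*\to0$.

(c) $\mathcal T\to0$.

Moreover, if $\gamma_1\log N\to0$, then $\inf_W\mathcal L_N(W)\ge-\sum_j\rho_j\log\rho_j-o(1)$. In that case no SAT asymptotically improves on the cross-entropy of the prior.

*Proof.* (c)⇒(b). Let $\Pi$ project onto the top $\min(d,\lfloor\log N\rfloor)$ eigenvectors of $R$. Its real rank is at most $b^2$, so Lemma 1 applies to $W=(1-2\eta)\Pi$. The function $-\log\operatorname{sm}(\cdot)_s$ is 2-Lipschitz in the maximum norm. Thus (1) gives
$$\mathcal L_N(W)-\mathcal L^*\le2\,\mathbb E\max_j|y^T(W-I)\mu_j|+o(1)\le C(\eta+\sqrt{\mathcal T})+o(1).$$
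Let $\eta\downarrow0$.

(b)⇒(a). The excess loss equals $\mathbb E[D_{\rm KL}(p\|p^N)\mid A]$. Apply Pinsker's inequality.

(a)⇒(c). Put $\lambda(y)=\min(1,b/|W^Ty|)$. Jensen's inequality and Lemma 2, both applied given $(y,h)$, show that
$$\operatorname{sm}\big((\lambda(y)y^TW\mu_j)_j\big)-p(\omega)\to0$$
in probability. Since $\omega$ is tight, we may take logarithms of ratios of coordinates. The differences of three points on a circle span $\mathbb R^2$, so
$$\lambda(y)\,y^TWH-y^TH\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{2}$$

Suppose that $\mathcal T\ge c$ along a subsequence. We first show that $\lambda(y)$ is almost constant. By uniform integrability, $|h|$ is bounded below with probability bounded below. Hence there are deterministic channels $h_d$, bounded away from zero, for which (2) holds. For these channels,
$$\lambda(y)\,\frac{y^TWh_d}{y^Th_d}\to1$$
in probability. The two Gaussian linear forms agree in sign with probability tending to one, so the angle between $Wh_d$ and $h_d$ tends to zero. Consequently $\lambda(y)/\lambda_0\to1$ in probability, where $\lambda_0=|h_d|/|Wh_d|$.

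Put $W'=\lambda_0W$. By (2), $\|(W'-I)H\|_F\to0$ in probability. Also $|W'^Ty|\le(1+o_{\mathbb P}(1))b$. The Paley–Zygmund inequality gives
$$\mathbb P_0\big(|W'^Ty|^2\ge(1-\eta)\|W'\|_F^2\big)\ge\eta^2/3$$
for every $\eta\in(0,1)$. Therefore $\|W'\|_F\le(1+o(1))b$.

Choose events $E$ of probability tending to one on which $\|(W'-I)H\|_F=o(1)$ uniformly. Let $(c_k,u_k)$ be the eigenpairs of $C'=\mathbb E[1_EHH^T]$. Then
$$\sum_kc_k|W'u_k-u_k|^2\to0 .$$
The indices with $|W'u_k|<1-\eta$ therefore carry trace $o(1)$. There are at most $(1+o(1))b^2/(1-\eta)^2$ other indices. So the top $2\lfloor\log N\rfloor$ eigenvalues of $C'$ sum to at least $(1-\eta)^2\operatorname{tr}C'-o(1)$.

The matrix $\mathbb EHH^T-C'$ is positive semidefinite with trace $o(1)$. The eigenvalues of $\mathbb EHH^T$ are the $\gamma_k$, each repeated twice. Letting $\eta\downarrow0$ gives $\mathcal T\to0$, a contradiction.

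For the last claim, note that $\mathbb E_0(\lambda(y)y^TW\mu_j)^2\le b^2\gamma_1\to0$ for every sequence $W$. By Lemma 2, $\mathbb E[p^N\mid y,h,A]\to\rho$ in probability. Jensen's inequality and Fatou's lemma finish the proof. ∎

**Corollary 4.** Let $S\ge3$.

(i) For Rayleigh fading, a consistent SAT exists if and only if $\liminf(\log N)/d\ge1$. Some estimator is consistent whenever $N/d\to\infty$.

(ii) For the line-of-sight channel, a consistent SAT exists if and only if $\liminf(\log N)/d\ge1/2$. Some estimator is consistent whenever $N/\log d\to\infty$.

The proof is in Appendix B. The gap in (ii) is doubly exponential. The channel has one unknown real parameter, but the SAT pays a factor $e$ for each of the roughly $d/2$ dimensions that the prior occupies.

## 4 ICE WITH ANY NUMBER OF HEADS

In this section the channel is Rayleigh. We keep the tokens $u_n=(y_n,\mathbf e_{s_n})$ of Kunde et al. and, as they do, let the query attend to the pilots only. A *layer* is an estimator
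$$F=F_0(y)+\sum_{l=1}^MV_l\,\frac{\sum_n\exp(q_l(y)^Tu_n)\,u_n}{\sum_n\exp(q_l(y)^Tu_n)}.$$
The number $M$, the measurable functions $F_0,q_l$ and the matrices $V_l\in\mathbb R^{S\times(2d+S)}$ are arbitrary and may depend on $d$ and $N$. The *value norm* is $B=\sum_l\|V_l\|_{\rm op}$. The SAT has $M=B=1$.

Our constructions use only affine queries $q_l(y)=(W_l^Ty,\,c_l)$ and values that read the labels. We call $c_l\in\mathbb R^S$ the *label bias*.

The posterior has denominator $Z(\omega)=\sum_j\rho_je^{\omega^Tx_j}$. We extend $Z$ holomorphically in the two real coordinates of $\omega$ and define
$$D=\max_{j,k}|x_j-x_k|,\qquad r=\inf\{|v|:u,v\in\mathbb R^2,\ Z(u+iv)=0\},\qquad \alpha^*=\Big(\frac{\pi}{Dr}\Big)^2 .$$
An exponential sum with at least two distinct exponents has zeros, so $r<\infty$. If $|v|D<\pi$, all terms of $Z(u+iv)$ lie in an open half-plane. Hence $0<\alpha^*\le1$.

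- For $S=2$, we have $r=\pi/D$ and $\alpha^*=1$.
- For uniform QPSK, $Z=\cosh(\omega_1/\sqrt2)\cosh(\omega_2/\sqrt2)$. Thus $r=\pi/\sqrt2$, $D=2$ and $\alpha^*=1/2$.

The main step is that the mean output of a head is holomorphic in a strip whose width depends only on $N$.

**Lemma 5.** In the setting of Lemma 2, let $\beta>0$ and $\theta=\beta m$. Fix $\eta\in(0,1)$. For $N\ge N_0(\eta,\rho)$, there is a number $c_0=c_0(\beta,N)$ such that
$$G_j(m)=\mathbb EP_j,\qquad G_*(m)=\mathbb E\sum_na_ng_n-c_0$$
extend holomorphically to
$$\Big\{m\in\mathbb C^S:\ \max_j|\operatorname{Im}m_j|<(1-\eta)\frac{\pi}{2b}\Big\}.$$
On this set they are bounded by a constant depending only on $\eta$ and $\rho$.

This property is preserved when heads are added.

**Lemma 6.** Consider a consistent sequence of layers. Every subsequence has a further subsequence with functions $f_d:\mathbb R^2\to\mathbb R^S$ and vectors $k_d$ such that:

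(i) $f_d\to p$ almost everywhere.

(ii) Fix $\eta\in(0,1)$. For all large $d$, all $u\in\mathbb R^2$ and all unit $e\in\mathbb R^2$, the function $\zeta\mapsto f_d(u+\zeta e)$ extends holomorphically to $|\operatorname{Im}\zeta|<(1-\eta)\pi/(D\tau)$. There it satisfies
$$|f_d(u+\zeta e)-k_d|\le C_\eta B\Big(1+\frac{|u|+|\zeta|}{\sqrt d}\Big).$$

For the converse, define a *profile of slope at most $T$* to be a function
$$\omega\mapsto\operatorname{sm}\big((c_j+\omega^T(wx_j))_j\big),\qquad w\in\mathbb C,\quad |w|D\le T .$$
Some, but not all, of the biases $c_j$ may be $-\infty$.

**Lemma 7.** Let $S\ge3$ and $\pi/r<T\le D$. There are a constant $B_0$, a random profile $Q$ of slope at most $T$, and a random matrix $V$ with $\|V\|_{\rm op}\le B_0$ such that $p(\omega)=\mathbb E[VQ(\omega)]$ for all $\omega\in\mathbb R^2$.

**Theorem 8 (Sharp threshold for bounded value norm).** Under Rayleigh fading, suppose $(\log N)/d\to\alpha\in[0,\infty]$.

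(a) If $\alpha<\alpha^*$, no sequence of layers with $B=O(1)$ is consistent, whatever the number of heads.

(b) If $\alpha>\alpha^*$, there is a constant $B_0$ such that, for every $M$, some layer with $M$ heads and $B\le B_0$ has
$$\mathbb E|F-p|\le B_0/\sqrt M+o(1).$$
The $o(1)$ term is uniform in $M$, so any $M\to\infty$ gives consistency.

*Proof.* (a) Suppose such a sequence exists, and apply Lemma 6. Since $\alpha<\alpha^*$, for small $\eta$ and large $d$ the strips contain $|\operatorname{Im}\zeta|<r_1$ for a fixed $r_1>r$. Choose a zero $u_0+it_0e$ of $Z$ with $|e|=1$ and $0<t_0<r_1$.

The vectors $k_d$ are bounded, because $f_d$ converges at some point. By Fubini's theorem, for almost every $u$ we have $f_d(u+\zeta e)\to p(u+\zeta e)$ for almost every real $\zeta$. For such $u$, Montel's theorem gives a holomorphic subsequential limit $f$ on the strip. It is bounded by a constant $C$ independent of $u$. By the identity theorem, its coordinate $0$ satisfies
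$$Z(u+\zeta e)\,[f(\zeta)]_0=\rho_0\exp(u^Tx_0+\zeta e^Tx_0)$$
throughout the strip. Hence $|Z(u+it_0e)|\ge\rho_0\exp(u^Tx_0)/C$ for almost every $u$. By continuity this also holds at $u_0$, a contradiction.

(b) If $\alpha>1$, Lemma 1 applies to $W=I$, and one head suffices. Otherwise $\alpha^*<\alpha\le1$, so $S\ge3$. Choose $\pi/r<T<D\sqrt\alpha$ and apply Lemma 7.

The average of $M$ independent copies of $VQ(\omega)$ has mean squared error at most $B_0^2/M$. Fix a realization that attains this bound under the law of $\omega$.

Implement each profile by a head with label bias $c$, taking $W$ to be multiplication by $w$. Then $\|W\|_{\rm op}\le1$ and $\|W\|_F\le Tb/(D\tau)$, so Lemma 1 applies with a fixed $\eta$. As in (1), on $A$ the head differs from its profile by $O(\max_j|\log U_j|)$, uniformly in $c$. Biases $-\infty$ can be replaced by finite ones at arbitrarily small cost. The total extra error is $o(1)$. ∎

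For QPSK, the gain from extra heads has a geometric explanation. The SAT must separate neighboring symbols at distance $\sqrt2$. A head that attends to antipodal symbols, at distance $2$, obtains the same slope from a query that is shorter by a factor $\sqrt2$. This halves the required $\log N$.

We next determine when large value weights can replace an exponentially long prompt.

**Theorem 9 (Subexponential prompts).** Under Rayleigh fading, let $\log N=o(d)$ and $B=B(d)\ge1$. A consistent sequence of layers with value norm at most $B$ exists if and only if
$$\frac Nd\to\infty\qquad\text{and}\qquad\frac{\log B}{\log(d/\log N)}\to\infty .$$
The necessity also holds along subsequences. In particular, consistent layers with $B=d^{O(1)}$ need $N\ge\exp(d^{1-o(1)})$.

*Proof.* We prove here that the second condition is necessary. The necessity of the first and the construction are in Appendix B.

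If the second condition fails, then $B\le\tau^{-K}$ along a subsequence, for some fixed $K$. Fix an integer $k>K$. Apply Lemma 6 with $\eta=1/2$, and Cauchy's estimate on circles of radius $\pi/(4D\tau)$. The $k$th derivative of $\zeta\mapsto f_d(u+\zeta e)$ is then $O(B\tau^k)=o(1)$ on bounded real intervals.

It follows that, for almost every $u$, the sequence $n\mapsto p(u+ne)$ on $\mathbb Z$ has vanishing $k$th differences. It is a bounded polynomial sequence, hence constant. But if $e$ is chosen so that the numbers $e^Tx_j$ are distinct, this sequence has different limits at $\pm\infty$. ∎

## 5 CONCLUSION

At bounded total SNR, the optimality theorem of Kunde et al. cannot be extended to prompts of subexponential length on either of their time-invariant QPSK channels. Under Rayleigh fading, retuning the SAT leaves the threshold at $e^d$. Adding heads with bounded total value norm lowers it to $e^{d/2}$ and no further.

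These bounds concern posteriors read linearly from one layer. They say nothing about hard decisions, or about the multi-layer models that perform well in the experiments of Kunde et al. The restriction on the readout is necessary. The degree-one case of the construction for Theorem 9 estimates the log-likelihood ratios with value norm $O(\sqrt d)$ once $N/d\to\infty$, and a final softmax then gives the posterior. The exponential cost arises when one softmax must both average the pilots and produce the probabilities.

## A Additional Related Work

### A.1 Attention with finite prompts

The scale $\sqrt{2\log N}$ is the freezing point of the random energy model (Derrida, 1981). Step 1 in the proof of Lemma 2 is the standard argument for that model. Yang (2026) proves, in fixed dimension, that the attention average of Gaussian keys saturates at this scale. Lemma 2 is a counterpart for label masses. Chen et al. (2024) identify a related saturation regime for in-context regression.

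Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024) use the random energy model to study a given kernel smoother with exponentially many samples. The former find that the argument of the target function is shrunk, as it is in Lemma 2. Theorem 3 optimizes over all score matrices for a general channel prior, and Theorems 8 and 9 optimize over signed combinations of heads.

### A.2 Attention on Gaussian mixtures

Gabet et al. (2026) study what one or two heads can represent on Gaussian mixtures with infinite prompts. They also note that small scores and large values linearize a head. Our construction for Theorem 9 extends that idea to higher degree and finite prompts. Shen et al. (2025) and Rysmakhanov et al. (2026) analyze in-context classification by linear attention with a softmax readout, an architecture outside our lower bounds.

### A.3 Analytic tools

Derivative bounds of order $(\log N)^{k/2}$ for Gaussian probabilities of rectangles are used in high-dimensional central limit theorems; see Fang and Koike (2021), who build on work of Bentkus. Lemma 5 is a related holomorphic bound with the optimal strip width. The last step of Lemma 7, and the sampling of heads in Theorem 8, follow the Fourier method and Maurey's sampling argument as used by Barron (1993).

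## B Proofs of the theoretical results

Besides textbook facts, we use the following results.

1. For independent centered $X_n$ and $1\le q\le2$, $\mathbb E|\sum X_n|^q\le2\sum\mathbb E|X_n|^q$ (von Bahr and Esseen, 1965).
2. Marginals of log-concave functions are log-concave (Prékopa, 1973).
3. A density proportional to the standard normal density times a log-concave function has variance at most one (Brascamp and Lieb, 1976).
4. For a real integrable symbol $f$ on the circle, the empirical spectral law of its Toeplitz matrices converges weakly to the law of $f$ at a uniform point (Tyrtyshnikov and Zamarashkin, 1998).

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### B.1 One head

*Proof of Lemma 1.* Put $\beta=|v|$. Writing $y=\mu_s+z$, we have $\beta\le|W^Tz|+|h|$. Gaussian concentration and Assumption 2 give $\mathbb P(\beta>(1-\eta)b)\le CN^{-c}$. When $\beta\le(1-\eta)b$, result 1 gives
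$$\mathbb E\big[|U_j-1|^{1+\eta}\mid y\big]\le CN^{-\eta}e^{\eta(1+\eta)\beta^2/2}\le CN^{-\eta^2}.$$
Hence $\mathbb P(\max_j|\log U_j|>1/b)\le CN^{-c}$, with a smaller $c$.

On $A$,
$$|\log U_j|\le C+\log N+\beta^2/2+\max_n|v^Tz_n|,$$
and the right side has $L^2$ norm $O(b^2)$. By Cauchy–Schwarz, the expectation in the lemma is at most $1/b+Cb^2N^{-c/2}$. ∎

*Proof of Lemma 2.* It suffices to treat sequences $(\beta,\theta)$ for which $\beta$ is bounded or tends to infinity. If $\beta$ is bounded, then eventually $\lambda=1$. The factors $U_j$ of (1), with $\beta g_n$ in place of $v^Tz_n$, tend to one in probability by Chebyshev's inequality, and the claim follows. So assume $\kappa=\min(\beta,b)\to\infty$.

*Step 1: attention concentrates at $g_n\approx\kappa$.* Fix $\varepsilon\in(0,1)$. Put $\psi(t)=\beta t-t^2/2$ and $t_0=(1-\varepsilon/2)\kappa$.

The number of pilots with label $j$ and $g_n\ge t_0$ is binomial with mean $N\exp(-t_0^2/2-o(\kappa^2))\to\infty$. So with probability tending to one,
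$$\sum_{n:s_n=j}e^{\beta g_n}\ge Ne^{\psi(t_0)-o(\kappa^2)}.$$
For $t\le\beta$ we have $\mathbb E[e^{\beta g};g<t]\le e^{\psi(t)}$. For $t\ge\beta$ the same bound holds for $\mathbb E[e^{\beta g};g>t]$.

At $t=(1-\varepsilon)\kappa$, we have $\psi(t_0)-\psi(t)\ge3\varepsilon^2\kappa^2/8$. If $\beta<b$, this also holds at $t=(1+\varepsilon)\kappa$. If $\beta\ge b$, then with probability tending to one no $g_n$ exceeds $(1+\varepsilon)\kappa$.

By Markov's inequality, within each label the share of weight on $|g_n-\kappa|>\varepsilon\kappa$ tends to zero in probability. The same then holds for the total attention, whatever $\theta$ is.

*Step 2: bounded $\lambda\theta$.* Put $m=\theta/\beta=\lambda\theta/\kappa\to0$ and $t_n=g_n+m_{s_n}$. The weights $a_n\propto e^{\beta t_n}$ depend only on the scores $t_n$. Bayes' rule for the labels given these scores yields
$$\mathbb EP=\mathbb E\sum_na_n\operatorname{sm}\big((t_nm_j-m_j^2/2)_j\big).$$
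When $|g_n-\kappa|\le\varepsilon\kappa$, the argument is $\lambda\theta+O(\varepsilon)+o(1)$. Apply Step 1 and let $\varepsilon\downarrow0$.

*Step 3: general $\theta$.* Shift $\theta$ so that its maximum is zero. Put $\theta'_j=\max(\theta_j,-K/\lambda)$, and let $J$ be the set of changed labels. Lowering $\theta'$ to $\theta$ changes the label masses $P'$ by at most $P'(J)$ in total variation. Likewise, it changes $\operatorname{sm}(\lambda\theta')$ by at most its mass on $J$, which is at most $e^{-K}/\min_j\rho_j$. Apply Step 2 to $\theta'$ and let $K\to\infty$. ∎

*Proof of Corollary 4.* For Rayleigh fading, $\mathcal T=\gamma(1-\lfloor\log N\rfloor/d)_+$.

For the line-of-sight channel, $dR$ is Toeplitz. Its symbol $f$ is $2\pi\gamma$ times the density of $\frac\pi2\cos\vartheta$. This symbol is integrable and positive on exactly half of the circle. Result 4 gives the limiting spectral law. The mean eigenvalue is always $\gamma$, which is also the mean of the limit, so the spectral laws are uniformly integrable.

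Along a subsequence with $\min(1,(\log N)/d)\to\alpha$, we therefore have $\mathcal T\to\int_\alpha^1f^\downarrow$, where $f^\downarrow$ is the decreasing rearrangement of $f$ on $[0,1]$. This integral vanishes exactly when $\alpha\ge1/2$. Theorem 3 gives both thresholds.

For the other estimators, substitute into $p$ an estimate $\hat h$ computed from the pilots. The query noise is independent of $\hat h$, so this is consistent if $|\hat h-h|\to0$ in probability. The least-squares estimate is
$$N^{-1}\sum_n\bar x_{s_n}y_n=h+w,\qquad w\sim\mathcal N(0,I_{2d}/N),$$
which proves (i).

For (ii), take $O(d^2)$ points forming a $1/d$-net of the curve of possible channels. Let $\hat h$ be the net point nearest to $h+w$, and $h'$ the one nearest to $h$. Put $\Xi=\max_{g\ne h'}|w^T(g-h')|/|g-h'|$, with $g$ ranging over the net. Then
$$|\hat h-h|^2\le d^{-2}+2\Xi\,(|\hat h-h|+d^{-1}).$$
Thus $|\hat h-h|\le d^{-1}+2\Xi$. Finally, $\mathbb E\Xi^2=O((\log d)/N)$. ∎

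### B.2 Holomorphy of the mean output

*Proof of Lemma 5.* Put $c_1=\sin(\eta\pi/2)$ and $c=c_1/2$.

*Step 1: a scalar bound.* We claim that for large $N$, all real $w$ and all $|v|\le(1-\eta)\pi/(2b)$,
$$|\Phi(w+iv)|\le1-c\,\bar\Phi(w)+4/N.\tag{3}$$
Integration along a horizontal line gives
$$\Phi(w+iv)=e^{v^2/2}\int_{-\infty}^w\varphi(t)e^{-itv}dt,\qquad \bar\Phi(w+iv)=e^{v^2/2}\int_w^\infty\varphi(t)e^{-itv}dt.$$
Let $q=\bar\Phi(w)$. If $q\ge c_1/4$, then $|\Phi(w+iv)|\le e^{v^2/2}(1-q)\le1-q/2$ for large $N$.

Otherwise $w>0$. We have $\cos(tv)\ge c_1$ for $0\le t\le b$, and $\bar\Phi(b)\le1/N$. So $a=\bar\Phi(w+iv)$ satisfies $|a|\le2q$ and $\operatorname{Re}a\ge c_1q-4/N$. Hence
$$|1-a|\le1-\operatorname{Re}a+|a|^2/2\le1-c_1q+2q^2+4/N,$$
which proves (3).

*Step 2: an integral formula.* Let $\xi_n$ be independent standard Gumbel variables divided by $\beta$. Given the $g_n$ and $s_n$, pilot $n$ maximizes $g_n+\xi_n+m_{s_n}$ with probability $a_n$. Call the maximizer the winner.

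Let $f(j,g)$ be either a label indicator or $g-c_0$. Integrating over the winning score, $G(m)=\mathbb E\sum_na_nf(s_n,g_n)$ equals
$$N\int_{\mathbb R}\sum_j\rho_j\,\mathbb E\big[f(j,t-\xi-m_j)\varphi(t-\xi-m_j)\big]\Big(\sum_k\rho_k\,\mathbb E\Phi(t-\xi-m_k)\Big)^{N-1}dt.$$
This is an entire function of $m$, by domination, since $|\varphi(w+iv)|=e^{v^2/2}\varphi(w)$ and $|\Phi(w+iv)|\le e^{v^2/2}$.

Let $X=g+\xi+\operatorname{Re}m_s$ and $Q(t)=\mathbb P(X>t)$. On the set in the lemma, (3) bounds the modulus of the last sum by
$$1-cQ(t)+4/N\le(1-cQ(t))(1+8/N).$$
Therefore
$$|G(m)|\le C\cdot Nc\,\mathbb E\big[(1+|f(s,g)|)(1-cQ(X))^{N-1}\big].$$
Now keep each pilot independently with probability $c$, and use the real shifts $\operatorname{Re}m$. The expression after $C$ is the expectation of $1+|f|$ at the winner among the kept pilots, counted as zero if none is kept. For a label indicator it is at most $2$.

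*Step 3: the noise of the winner.* Let $Y_n$ be the value of $g$ at the maximizer of $g+\xi$ among the first $n$ independent pairs. Its density at $g$ is $n\varphi(g)\,\mathbb E[\Psi(g+\xi)^{n-1}]$, where $\Psi$ is the distribution function of a standard normal plus an independent copy of $\xi$. The normal and Gumbel densities are log-concave. By result 2, so are $\Psi$ and this expectation. By result 3, $\operatorname{Var}Y_n\le1$.

Set $c_0=\mathbb EY_N$. The event $Y_n=Y_N$ has probability $n/N$. Cauchy–Schwarz on this event gives $|\mathbb EY_n-c_0|\le2\sqrt{N/n}$. Thus $\mathbb E|Y_n-c_0|\le3\sqrt{N/n}$.

The winner among the kept pilots also wins within its own label, where the shift plays no role. The number $n_j$ of kept pilots with label $j$ is binomial with parameters $(N,c\rho_j)$, so $\mathbb E[N/n_j;\,n_j\ge1]\le2/(c\rho_j)$. Summing over labels bounds the expected value of $|g-c_0|$ at the winner by a constant. ∎

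*Proof of Lemma 6.* Regard $\omega$ as a complex number and write
$$h=h_\perp+\bar\omega\,y/|y|^2,\qquad y^*h_\perp=0.\tag{4}$$
Under $\mathbb P_0$, given $(y,h_\perp)$, we have $\omega\sim\mathcal N(0,\frac{\gamma|y|^2}{2d}I_2)$. Let $f(\omega)$ be the mean of $F$ over the pilots, for query $y$ and channel (4). By consistency and Jensen's inequality, $f-p\to0$ in probability, hence also under $\mathbb P_0$.

We can therefore fix deterministic pairs $(y,h_\perp)$ with $|y|^2/(2d)\to1$ and $|h_\perp|^2\le2\gamma$, for which the resulting functions $f_d$ tend to $p$ locally in Lebesgue measure. A subsequence gives (i).

For (ii), consider a head with $q_l(y)=(v,c)$ and $\beta=|v|>0$. Put $g_n=v^Tz_n/\beta$ and $m_j=(v^T\mu_j+c_j)/\beta$. The noise orthogonal to $v$ is centered and independent of the attention weights. The mean attention average is therefore
$$\Big(\sum_jG_j(m)\mu_j+(G_*(m)+c_0)\frac v\beta,\ \ (G_j(m))_j\Big).$$

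Along $\omega=u+\zeta e$ with real $\zeta$, each $\mu_j$ is affine in $\zeta$, with slope of norm $1/|y|$. The slopes of the $m_j$ lie in an interval of length at most $D/|y|$. A common shift of the $m_j$ does not change the attention weights, so we may center this interval at zero.

Lemma 5, with $\eta/2$ in place of $\eta$, now gives a holomorphic extension to
$$|\operatorname{Im}\zeta|<(1-\eta/2)\frac{\pi|y|}{Db}.$$
For large $d$ this contains the stated strip. After subtracting the constant vector $(c_0v/\beta,0)$, the extension has norm at most $C_\eta(1+(|u|+|\zeta|)/|y|)$.

If $v=0$, the mean label masses do not depend on $\omega$, and the same conclusion is immediate. Multiply by $V_l$, sum over heads, and collect $F_0(y)$ and the constants in $k_d$. ∎

### B.3 Representing the posterior by profiles

*Proof of Lemma 7.* Fix $T'$ with $\pi/r<T'<T$. The *tube of radius $t$* is $\{u+iv:u,v\in\mathbb R^2,\ |v|<t\}$. Order the symbols around the circle, with indices modulo $S$. They are the vertices of a convex polygon.

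The plan is to match $p$ at infinity with profiles of slope at most $T'$, and then to represent the remainder by its Fourier transform.

*Step 1: consequences of the absence of zeros.* For real $u$, we have $Z(u+\cdot)/Z(u)=\sum_jp_j(u)\exp((\cdot)^Tx_j)$. Let $\rho'$ lie in the closure of $\{p(u):u\in\mathbb R^2\}$. The function $\sum_j\rho'_j\exp((\cdot)^Tx_j)$ equals one at the origin. By Hurwitz's theorem, it has no zero in the tube of radius $r$.

By compactness, $|Z(u+iv)|\ge cZ(u)$ on each smaller tube. Hence $p$ is bounded there.

Sending $u$ to infinity along the outward normal of an edge, with a suitable offset, gives a $\rho'$ that is uniform on the endpoints of that edge. If the edge has length $a$, the corresponding sum has a zero with $|v|=\pi/a$. Thus every edge has length $a\le\pi/r<T'$.

*Step 2: one correction for each edge.* Let $\sigma$ be the logistic function. The derivative of $t\mapsto\sigma(at)$ has Fourier transform
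$$\chi_a(k)=\frac{\pi k/a}{\sinh(\pi k/a)}.$$
Put $\varepsilon=T'/D<1$, so that $p(\varepsilon\omega)$ is a profile of slope at most $T'$.

For the edge from $x_j$ to $x_{j+1}$, let $a_j$ be its length and $n_j$ its outward normal. Define
$$t_j(\omega)=\frac{\omega^T(x_{j+1}-x_j)}{a_j},\qquad \delta_j=\log\frac{\rho_{j+1}}{\rho_j},\qquad \psi_j(t)=\sigma(a_jt+\delta_j)-\sigma(\varepsilon a_jt+\delta_j).$$
The function $\widehat{\psi_j'}/\chi_{T'}$ is holomorphic in a strip around the real axis and vanishes at zero. It decays exponentially in that strip because $a_j<T'$. It is therefore the Fourier transform of a real, exponentially decaying function $\nu_j$ with integral zero. We have
$$\psi_j(t)=\int\sigma(T'(t-t'))\,\nu_j(t')\,dt',\tag{5}$$
since both sides have the same derivative and vanish at $-\infty$.

Take two symbols at distance $D$ and any third symbol. Scale this triangle by $\varepsilon$, rotate it, and name its vertices $w_1,w_2,w_3$ so that
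$$\omega^T(w_1-w_2)=T't_j(\omega),\qquad n_j^Tw_3<n_j^Tw_1=n_j^Tw_2.$$
With $\ell_k=\omega^Tw_k$, define
$$J_j(\omega)=\int\frac{e^{\ell_1}}{e^{\ell_1}+e^{\ell_2+T't'}+e^{\ell_3}}\,\nu_j(t')\,dt'.$$
The fraction is a coordinate of a profile of slope at most $T'$. The remainder is
$$\Delta(\omega)=p(\omega)-p(\varepsilon\omega)-\sum_j(\mathbf e_{j+1}-\mathbf e_j)J_j(\omega).$$

*Step 3: the remainder decays exponentially.* Write $\approx$ for equality up to $O(e^{-c|\omega|})$. Choose narrow cones $K_j$ around the rays $\mathbb R_+n_j$, meeting only at the origin.

Outside all these cones, one number $\omega^Tx_j$ exceeds the others by $c|\omega|$. So $p(\omega)-p(\varepsilon\omega)\approx0$ there. Inside $K_j$, the symbols $j$ and $j+1$ exceed all others by $c|\omega|$, so
$$p(\omega)-p(\varepsilon\omega)\approx(\mathbf e_{j+1}-\mathbf e_j)\psi_j(t_j(\omega)).$$
Also $\ell_3\le\ell_1-c|\omega|$ inside $K_j$. By (5), $J_j\approx\psi_j(t_j(\omega))$ there.

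The equality $\ell_1=\ell_2=\max_k\ell_k$ holds only on $\mathbb R_+n_j$. Outside $K_j$, we therefore have $\min(\ell_1,\ell_2)\le\max_k\ell_k-c|\omega|$. The derivative in $t'$ of the fraction defining $J_j$ then has modulus at most $T'e^{2T'|t'|-c|\omega|}$.

Since $\int\nu_j=0$, we may subtract the value of the fraction at $t'=0$. Use the derivative bound for $|t'|\le c|\omega|/(4T')$ and the decay of $\nu_j$ elsewhere. This gives $J_j\approx0$ outside $K_j$. Altogether, $\Delta\approx0$ on $\mathbb R^2$.

*Step 4: representing the remainder.* Choose $\pi/T<r_1<r_2<\pi/T'$. On the closed tube of radius $r_2$, the phases in a profile of slope at most $T'$ lie in an interval of length $r_2T'<\pi$. All these profiles are thus uniformly bounded there. By Step 1, $\Delta$ is bounded and holomorphic on that tube.

For unit $e$, apply the three-lines theorem to $\zeta\mapsto\exp(-\zeta^2)\Delta(u+\zeta e)$ on $0\le\operatorname{Im}\zeta\le r_2$. By Step 3, this gives $|\Delta(u+iv)|\le Ce^{-c|u|}$ for $|v|\le r_1$. Shifting the contour in the Fourier transform yields
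$$|\widehat\Delta(\xi)|+|\nabla\widehat\Delta(\xi)|\le Ce^{-r_1|\xi|}.$$

Let $e_\phi=(\cos\phi,\sin\phi)$. Fourier inversion in polar coordinates gives
$$\Delta(\omega)=\int_0^\pi g_\phi(\omega^Te_\phi)\,d\phi,\qquad g_\phi(t)=\frac1{4\pi^2}\int_{\mathbb R}|k|\,\widehat\Delta(ke_\phi)\,e^{ikt}dk.$$
Because $r_1>\pi/T$, the functions $\widehat{g_\phi'}/\chi_T$ and their first derivatives are bounded in $L^2$, uniformly in $\phi$. By Plancherel's theorem and Cauchy–Schwarz, they are the transforms of $\mathbb R^S$-valued functions $\nu_\phi$ that are bounded in $L^1$. As in (5),
$$g_\phi(t)=\int\sigma(T(t-t'))\,\nu_\phi(t')\,dt'.$$
Each function $\sigma(T(\omega^Te_\phi-t'))$ is a coordinate of a profile of slope at most $T$, supported on two symbols at distance $D$.

We have written $p$ as an integral of profiles against a matrix-valued measure of finite total variation. Normalizing that measure proves the lemma. ∎

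### B.4 Remainder of the proof of Theorem 9

*Necessity of $N/d\to\infty$.* Suppose $N=O(d)$ along a subsequence. Select $(y,h_\perp)$ as in the proof of Lemma 6, now using that $F-p\to0$ in $\mathbb P_0$-probability. Along a further subsequence, for almost every $\omega$, we have $F\to p(\omega)$ in probability under the channel (4).

Take two such points with $p(\omega)\ne p(\omega')$. Then $F$ distinguishes their prompts with error probability tending to zero. But given the labels, the two prompts are Gaussian with identity covariance. The squared distance between their means is $N|\omega-\omega'|^2/|y|^2=O(1)$. This is a contradiction.

*Sufficiency.* By a diagonal argument, it is enough to achieve any fixed error $\delta>0$ with value norm $O(\tau^{-2K})$, where $K$ depends on $\delta$.

Put $\ell=(\omega^T(x_j-x_0))_{j\ge1}$. The posterior is a bounded continuous function of $\ell$. The vector $\omega=|h|^2x_s+H^Tz$ converges in law, with all moments, to a finite Gaussian mixture. Polynomials are dense in $L^1$ of the limiting law of $\ell$, since that law has exponential moments. Choose a polynomial map $\mathcal Q$, of some degree $K$, with
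$$\limsup\mathbb E|\mathcal Q(\ell)-p|\le\delta.$$

Every head uses $W=tI$, where $t=\max(d^{-1/2},\tau^2)\to0$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E[|U_j-1|^q\mid y]\le C_qN^{-q/2}e^{q^2t^2|y|^2/2}.$$
Here $y\sim\mathcal N(0,(1+\frac{\gamma}{2d})I)$ and $t^2d=\max(1,\tau^2\log N)$. Consequently
$$\frac{\|U_j-1\|_{L^q}}t\le C_q\sqrt{d/N}\;e^{C_q\tau^2\log N}\to0.\tag{6}$$
To see the limit, note that the exponential is bounded when $\log N\le\sqrt d$. Otherwise the bound is $\sqrt d\,N^{-1/2+o(1)}$ with $N>e^{\sqrt d}$.

Put $\xi_j=e^{t\ell_j}U_j/U_0-1$ for $j\ge1$. Let $w$ be a probability vector with positive entries. The head with label bias $\log(w_j/\rho_j)$ gives symbol $0$ the mass
$$\frac{w_0}{1+\sum_{j\ge1}w_j\xi_j}.$$
The coefficient of a monomial $\xi^a$ in its Taylor series is a nonzero multiple of $w_0\prod_{j\ge1}w_j^{a_j}$. These are linearly independent functions of $w$. So for each monomial of degree at most $K$, a fixed finite combination of heads equals $\xi^a+O(|\xi|^{K+1})$ on $|\xi|\le1/2$.

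Hence there is a layer with value norm $O(t^{-K})=O(\tau^{-2K})$ whose output satisfies
$$F=\mathcal Q(\xi/t)+O\big(t|\xi/t|^{K+1}\big)\qquad\text{when }|\xi|\le1/2 .$$

Let $E$ be the event that $|\ell|\le t^{-1/2}$ and $\max_j|U_j-1|\le t^{1/2}$. By (6) and the bounded moments of $\ell$, $\mathbb P(E^c)=O(t^{q/2})$ for every $q$. Since $|F|=O(t^{-K})$ always, the event $E^c$ contributes $o(1)$ to the error.

On $E$, we have $|\xi|=O(\sqrt t)$ and
$$\xi/t=\ell+O\big(t|\ell|^2+\max_j|U_j-1|/t\big).$$
By (6), the error term tends to zero in every $L^q$. Thus $\mathbb E|F-\mathcal Q(\ell)|\to0$, and $\limsup\mathbb E|F-p|\le\delta$. ∎
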